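\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{Net Neutrality Unravels a Market of Small\\ Flat-Rate ISPs with Power-Law Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Small Flat-Rate ISPs and Net Neutrality}
\institute{}
\maketitle

\begin{abstract}
Deng, Feng and Papadimitriou modeled the Internet as a congested two-sided market with power-law types and one service provider (ISP). They found that net neutrality, a zero fee on content providers (CPs), is optimal when content is cheap, and asked what competition and investment would change. We answer this for their speed function, fractional-power utilities, flat membership fees and linear bandwidth costs. Suppose that entry is free, each ISP can build at most $\eps$ bandwidth, content is costless, and consumer types follow a power law or another unbounded distribution with a mild regularity property. We prove that in every mixed Nash equilibrium, as $\eps\to0$, consumer payments vanish and {\em the network converges to exactly the size that CP fees can finance}, however much consumers value it. Under net neutrality, bandwidth and welfare therefore tend to zero, even if ISPs sell several speed tiers. For power laws and one tier we find the exact order of the bandwidth. Monopoly, bounded types, or data caps each prevent the collapse. When bandwidth is cheap enough, an explicit CP fee supports equilibria that approach the best welfare possible under flat fees.
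\end{abstract}

\section{Introduction}
Two facts about the Internet are familiar to all who use it. Access is commonly sold for a flat monthly fee, and some subscribers use vastly more of it than others. A third fact is less visible: the network has to be paid for, by the people who consume content or by the firms that provide it.

In economic terms an Internet service provider (ISP) is a platform in a {\em two-sided market} \cite{Arm}, with consumers on one side and content providers (CPs) on the other. {\em Net neutrality}, in the sense used here, forbids it to charge the CPs. Opponents say that this starves the network of investment. The classical theory of congestion suggests a reply. Consumers will pay for an uncrowded network, so competing ISPs should recover the cost of capacity from consumers alone, as competing owners of toll roads do \cite{Knight,JWV}.

Deng, Feng and Papadimitriou \cite{DFP} brought power-law distributions into this debate. With one ISP and fixed bandwidth, they showed that neutrality is socially optimal when CP costs are low, and their computations found only moderate losses otherwise. They named investment as the most important thing left out of their model. They also conjectured that competition among many ISPs would drive the membership fee to zero, which is contrary to the classical theory. We show that for costless content the conjecture is true in the limit, that the reason is the unbounded tail, and that it reverses the verdict on neutrality.

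\paragraph{The model.} We keep the demand side of \cite{DFP}. Speed is bandwidth divided by traffic. A consumer of type $x$ loads the network in proportion to $x$, values it in proportion to $x^\theta$ with $0<\theta<1$, and pays a flat fee. We add two features.
\begin{itemize}
\item {\em Competition.} Many ISPs post fees, and consumers choose among them.
\item {\em Investment.} Each ISP may build up to $\eps$ bandwidth at unit cost $k$, and may divide it into lanes with different fees, as in Paris metro pricing \cite{Odl}.
\end{itemize}
CPs earn $\lambda$ and pay $b$ per unit of traffic, so neutrality is $b=0$. We allow all mixed Nash equilibria, symmetric or not, and prove that equilibria exist.

Much is left out. We do not model brand loyalty, economies of scale, consumers who ration their own use, or discrimination between CPs. Our negative results need both flat fees and small ISPs.

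\paragraph{Our results.} Assume that types are unbounded and satisfy the regularity condition (\ref{reg}) below, as every power law with finite mean does. Assume for now that content is costless.

With fixed bandwidth and one lane per ISP, consumer payments vanish as the largest ISP's share of the bandwidth does (Theorem~\ref{thm:price}). For $n$ equal neutral ISPs and a power law of exponent $\gamma$, they are $\Theta(n^{-(1-\theta)/(\gamma-2)})$.

Our main result is about investment with free entry. As $\eps\to0$, {\em expected bandwidth converges to $(b/k)^2$ in every equilibrium} (Theorem~\ref{thm:main}). Consumers' willingness to pay does not appear in this formula. In particular, {\em net neutrality loses all of the welfare}, in the very case where \cite{DFP} finds it optimal. Theorem~\ref{thm:rate} bounds the rate of collapse for power laws.

The cause is adverse selection. The dearest lane is the least crowded, so it attracts the heaviest users, and they will pay only about $x^{\theta-1}$ per unit of load. The smaller this lane is, the further out in the tail its customers lie, and the less it earns per unit of bandwidth. Some lane has to be the dearest, and its owner could always undercut the others instead. So nobody can earn much from consumers.

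There are two remedies. If bandwidth is cheap enough, a regulated fee $b^*>\lambda/2$ supports equilibria that approach the best welfare achievable with flat fees, also when content is costly (Theorem~\ref{thm:fee}). Alternatively, one can keep neutrality and allow a data cap, which preserves a constant fraction of the welfare (Theorem~\ref{thm:cap}). Table~\ref{tab} collects the results for power laws.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.4}
\caption{Power-law types and costless content. Here $\kappa=\frac{1-\theta}{\gamma-2}$, $\rho=\frac\theta2$, $\sigma=\frac{\kappa}{1+\kappa-\rho}$, and $\mu$ is the mean of $x^\theta$.}
\begin{tabular}{l|c|c}
\hline
Free entry, $\eps\to0$ & Bandwidth & Welfare\\\hline
Neutrality, one lane per ISP & $\Theta(\eps^{\sigma})$ & $O(\eps^{\rho\sigma})$\\
Neutrality, several lanes & $O(\eps^{\rho\sigma})$ & $O(\eps^{\rho^2\sigma})$\\
CP fee $b>0$ & $\to(b/k)^2$ & $\to\mu(b/k)^\theta+b(\lambda-b)/k$\\
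Neutrality with a data cap & $\Theta(1)$ & $\Theta(1)$\\\hline
\end{tabular}
\label{tab}
\end{table}

\subsection*{Related Work}
The effect of neutrality on investment is studied in \cite{CK,MSW,NOSW}, and the answer generally depends on the model and its parameters. CPs may even choose to pay ISPs \cite{MS}. In \cite{Arm,ET}, competing platforms pass revenue from one side on to the other through lower prices. Our mechanism is different, since fees vanish even when there is no CP revenue to pass on.

Competition between congested facilities goes back to Knight \cite{Knight}; see \cite{MMV,AO,JWV} for efficiency results. Users who differ in their dislike of delay appear in \cite{Rei,GMS}. What drives our results is that users also differ, without bound, in the congestion they cause. Lee \cite{Lee} studies the pricing of congested facilities under imperfect information, and \cite{CF} compares subscriptions with per-use fees for one firm.

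The idea that the costliest types dictate everyone's terms is due to Rothschild and Stiglitz \cite{RS} and Riley \cite{Ril}. Market breakdown under extreme types is studied in \cite{MN,Hen}. Closest to us, Levy and Veiga \cite{LV} show that simple perfectly competitive insurance markets unravel as the bound on costs grows, unless surplus grows faster than linearly in cost; in the limit no equilibrium exists. We treat finitely many strategic firms whose quality is set by congestion rather than by contract. Equilibria exist, we bound all of them in terms of firm size, and we identify the limit when a second side of the market pays. We know of no earlier result of this kind.

Among our tools, ruling out ties and examining the top of the price support are standard in the theory of price dispersion \cite{Var}. The small-firm limit follows \cite{Nov}, and our potential function is a weighted form of the one in \cite{BMW}.

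\section{The Model}
We choose units in \cite{DFP} so that the mean consumer type and the total size of the CPs are both $1$.
\begin{itemize}
\item Consumers. There is a unit mass of them. Their types have a positive density $p$ on an interval with left endpoint $x_0>0$. The {\em position} of type $x$ is $u=\int_x^\infty t\,p(t)\,dt$, the share of the load due to heavier users. Let $\xi(u)$ be the type at position $u\in(0,1]$, and put $\xi(u)=x_0$ for $u>1$. A set $I$ of positions contains $\int_I du/\xi(u)$ consumers. We assume throughout that, for some $d\ge1$,
\begin{equation}\label{reg}
\xi(zu)\le z^{-d}\,\xi(u)\qquad\text{for all } u>0,\ 0<z\le1 .
\end{equation}
The power law $p(x)\propto x^{-\gamma}$, $\gamma>2$, has $\xi(u)=x_0u^{-1/(\gamma-2)}$ and satisfies (\ref{reg}). So do uniform and shifted exponential distributions.

\item Lanes. A lane $j$ has a bandwidth $s_j>0$ and a membership fee $c_j\in[0,\infty]$. It is {\em free} if $c_j=0$, and nobody uses it if $c_j=\infty$. Its {\em load} $X_j$ is the measure of its subscribers' positions, and its {\em congestion} is $X_j/s_j$. As in \cite{DFP}, traffic is load times speed, and speed is bandwidth over traffic. So the traffic is $\sqrt{s_jX_j}$ and the speed is $Q_j=\sqrt{s_j/X_j}$.

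\item Utilities. Type $x$ gets $(xQ_j)^\theta-c_j$ on lane $j$, and $0$ by staying out. Put
$$\rho=\theta/2,\qquad q_j=(s_j/X_j)^\rho,\qquad v(u)=\xi(u)^\theta,\qquad w(u)=\xi(u)^{\theta-1}.$$
We call $q_j$ the {\em quality} of the lane; the utility is $v(u)q_j-c_j$. The function $w$ is the value per unit of load. It is nondecreasing, and $w(0+)=0$ exactly when types are unbounded. For a power law, $w(u)=w(1)u^\kappa$ on $(0,1]$, with $\kappa=\frac{1-\theta}{\gamma-2}$. Let $\mu=\int_0^1w(u)\,du$. In a {\em consumer equilibrium} almost every consumer takes a best option. Consumers of one type may split among options.

\item CPs. They earn $\lambda$ and pay the carrying ISP $b\in[0,\lambda]$ per unit of traffic. (In \cite{DFP} size is charged as a proxy for traffic.) Content costs $a$ per unit of size. All of this is proportional to size, so the distribution of CP sizes plays no role. Until Section~\ref{sec:fee} we take $a=0$, and all content is available. A regulator sets $b$; an unregulated ISP would choose $b=\lambda$.

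\item ISPs. They move simultaneously, and then consumers choose. In the {\em pricing game}, ISP $i$ owns one lane of given bandwidth $s_i$, with $\sum_is_i=1$, and chooses its fee to maximize revenue from both sides. In the {\em investment game}, each of $N$ ISPs chooses up to $K$ lanes of total bandwidth at most $\eps$, together with their fees, and pays $k>0$ per unit of bandwidth. {\em Free entry} means that $N\eps\to\infty$ as $\eps\to0$.

\item Outcomes. An {\em equilibrium} is a mixed Nash equilibrium under some Borel rule that selects the payoffs of a consumer equilibrium when there are several. The total bandwidth $Z$, total traffic $T$ and total consumer payments $R$ are random, and we write $B=\E Z$. Let $Q(u)$ be the speed at position $u$, with $Q(u)=0$ for those who stay out. With costless content, welfare in the investment game is
$${\cal S}=\E\Big[\int_0^1Q(u)^\theta w(u)\,du+\lambda T-kZ\Big].$$
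\end{itemize}

We need three lemmas about this model. Call a set of lanes {\em upper} if every lane outside it is either free or strictly cheaper than all lanes in it.

\begin{lemma}\label{lem:sort}
In any consumer equilibrium the following hold.
\begin{itemize}
\item[(a)] Lanes with the same fee are equally congested. Dearer lanes are less congested and hold smaller positions, and those who stay out hold the largest positions. A free lane has congestion at least $1/Z$.
\item[(b)] A set of lanes of total bandwidth $M$ carries traffic at most $\sqrt M$. Its subscribers' gross value, and hence their payment, is at most $w(1)M^\rho$.
\item[(c)] An upper set with bandwidth $M$, load $L$, traffic $T'$ and consumer payments $R'$ satisfies
$$L\le M/Z,\qquad T'\le TM/Z,\qquad R'\le w(L)M^\rho L^{1-\rho}.$$
\end{itemize}
\end{lemma}
\begin{proof}
An empty lane has infinite quality, so every lane with a finite fee is used. Hence no such lane is dominated by another, which orders the qualities. Since $v$ is strictly decreasing, smaller positions choose weakly higher quality. If some lane is free, everybody subscribes and that lane is the most congested. This gives (a).

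A lane holding positions $I$ creates gross value $q_j\int_Iw\le(\sup_Iw)\,s_j^\rho X_j^{1-\rho}$. H\"older's inequality now gives (b), because the total load is at most $1$. It also gives the last claim of (c), because the paying subscribers of an upper set lie in $(0,L]$. The first two claims of (c) hold because an upper set consists of the least congested lanes, and traffic per unit of bandwidth is the square root of congestion. \qed
\end{proof}

\begin{lemma}\label{lem:displace}
(a) Suppose some lanes are closed, some new lanes are opened, and the rest are kept unchanged. Let $X_j$ and $X_j'$ be the loads before and after. Then $\sum_{j\text{ kept}}(X_j-X_j')^+$ is at most the total load of the new lanes.

(b) Suppose an ISP replaces all its lanes by one lane of bandwidth $s$, with a finite fee $c$ that no rival posts. Suppose the rival lanes dearer than $c$ have bandwidth $M$, and had load at least $L>0$ before the change. Then the new lane has load $X\ge sL/(M+s)$ and at least $2^{-d-1}X/\xi(L)$ subscribers.
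\end{lemma}
\begin{proof}
(a) Let $J$ be the set of kept lanes that lost load, that is, whose quality rose. Their former subscribers can now do strictly better than before. Neither staying out nor a kept lane outside $J$ offers more than it did. So all these consumers now use $J$ or a new lane, which is the claim.

(b) By (a), the new lane and the dearer lanes together now carry load $L'\ge L$. The new lane is the most congested of them, so $X\ge sL'/(M+s)$. It holds the positions $(L'-X,L']$, and at least half of these exceed $L/2$. So it has at least $X/(2\xi(L/2))$ subscribers. Now use (\ref{reg}). \qed
\end{proof}

\begin{lemma}\label{lem:exist}
Consumer equilibria exist. The loads are unique and depend continuously on the fees. Both games have an equilibrium. In every equilibrium, with probability one, all fees are finite and no two ISPs post the same positive fee.
\end{lemma}
The proof is in Appendix~\ref{app:exist}.

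We also use three standard facts. If $M$ is a sum of independent random variables with values in $[0,s]$ and $m=\E M$, then for $0<\eta\le1$ and $u\ge\max(m,s)$,
\begin{equation}\label{conc}
\mathrm{Var}\,M\le sm,\qquad \Pr[\,|M-m|\ge\eta m\,]\le2e^{-\eta^2m/(3s)},\qquad \E e^{M/u}\le e^{e-1}.
\end{equation}
The last one bounds every moment of $M/u$ by a constant.

\section{Revenue Maximization under Competition}
We begin with fixed bandwidth. An ISP can always secure roughly the value of the heaviest users who would fill its lane (Lemma~\ref{lem:secure}), and in equilibrium the industry gets little more from consumers (Theorem~\ref{thm:price}). Both proofs are in Appendix~\ref{app:price}. The constants $A,C\ge1$ depend only on $\theta$ and the type distribution.

\begin{lemma}\label{lem:secure}
In either game, fix the rivals' mixed strategies and numbers $H\ge s>0$. An ISP with a single lane of bandwidth $s$ has a randomized fee with the following property. For almost every choice of the rivals that leaves the total bandwidth at most $H$, its expected revenue from consumers is at least $sH^{\rho-1}w(s/H)/A$.
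\end{lemma}

\begin{theorem}\label{thm:price}
Let $s=\max_is_i$. Every equilibrium of the pricing game satisfies the following.
\begin{itemize}
\item[(i)] For $Cs\le u\le1$, the expected bandwidth offered at fees above $C\xi(u)\big(w(s)+bs/u\big)$ is less than $u$.
\item[(ii)] $\E R=O\big(w(s)+bs\log(2/s)\big)$.
\item[(iii)] If $b=0$, each ISP $i$ earns at least $s_iw(s_i)/A$.
\end{itemize}
In particular, $n$ equal ISPs under net neutrality earn $\Theta(w(1/n))$ in total.
\end{theorem}

The last quantity is $\Theta(1)$ for bounded types, as the classical theory predicts. It is $\Theta((\log n)^{\theta-1})$ for exponential types, and $\Theta(n^{-\kappa})$ for a power law. With $b=\lambda$, part (ii) confirms the conjecture of \cite{DFP} in the limit of many ISPs, for $a=0$.

\section{Investment and Socially Optimum Pricing}
From now on we study the investment game with free entry. Constants may depend on all parameters except $\eps$ and $N$.

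An ISP can earn zero by building nothing. So Lemma~\ref{lem:sort}(b) and Jensen's inequality give $kB\le w(1)B^\rho+\lambda\sqrt B$ in any equilibrium. Hence $B$ is at most a constant $B_{\max}$, and total profit is bounded. Some ISP therefore has expected profit $O(1/N)=o(\eps)$. We fix one and call it the {\em marginal} ISP.

\begin{theorem}\label{thm:main}
Let types be unbounded and content costless. Fix $K\ge1$ and $b\in[0,\lambda]$, and put $Q=b/k$. Along any sequence of equilibria with $\eps\to0$ and free entry,
$$B\to Q^2,\qquad \E T\to Q,\qquad \E\int_0^1(Q(u)-Q)^2du\to0,\qquad \E R\to0,$$
and ${\cal S}\to\mu Q^\theta+\lambda Q-kQ^2$. The same holds if the unit cost varies along the sequence and tends to $k$. In particular, under net neutrality bandwidth and welfare tend to zero.
\end{theorem}

The key step is to show that the dearest lanes must pay for themselves. This is not automatic, because an ISP might run a dear lane at a loss to draw heavy users away from its other lanes. The next lemma shows that this motive, summed over all ISPs, is worth at most a constant times the largest possible consumer revenue of one ISP.

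\begin{lemma}\label{lem:top}
Fix an equilibrium and $\delta$ with $\eps\le\delta\le B$. Lanes can be classified as {\em top} or not, by their fee and owner alone, so that the top lanes almost surely form an upper set. Their bandwidth $M$, traffic $T'$ and consumer payments $R'$ satisfy $\delta\le\E M\le2\delta$ and
\begin{equation}\label{topineq}
k\,\E M\le\E[R'+bT']+d\,w(1)\,\eps^\rho .
\end{equation}
If $K=1$, the last term can be omitted.
\end{lemma}
\begin{proof}
Choose $c^*$ so that the expected bandwidth at fees above $c^*$ is at most $\delta$, and that at fees $c^*$ or above is at least $\delta$. All lanes dearer than $c^*$ are top. Add the lanes with fee exactly $c^*$, one owner at a time, until $\E M\ge\delta$. Each owner adds at most $\eps$, so $\E M\le2\delta$. By Lemma~\ref{lem:exist} the top lanes almost surely form an upper set.

Consider the deviation in which ISP $i$ draws its lanes as in equilibrium, but does not build the top ones. Fix a realization with no ties between ISPs at positive fees, and merge lanes of one ISP that have the same fee. Let $L$ be the load of all top lanes before the deviation, and $L_i$ the part on $i$'s top lanes. We may assume $L_i>0$, since otherwise nothing changes. By Lemma~\ref{lem:displace}(a) no remaining lane loses load, so none loses CP revenue.

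Take a remaining lane of $i$ with a positive fee. It held an interval of positions $(u_0,u_0+X]$ with $u_0\ge L$. The lanes dearer than it have lost at most $L_i$ load in total. So it now holds an interval of length at least $X$ that starts at $u_0-L_i$ or later. For $u\ge L$ we have $u-L_i\ge(1-L_i/L)u$, and (\ref{reg}) gives
$$\frac1{\xi(u-L_i)}\ge\frac{(1-L_i/L)^d}{\xi(u)}\ge\frac{1-dL_i/L}{\xi(u)} .$$
Thus the lane loses at most a fraction $dL_i/L$ of its subscribers. By Lemma~\ref{lem:sort}(b), the remaining lanes of $i$ lose at most $d\,w(1)\eps^\rho L_i/L$ in revenue.

The deviation is not profitable. So the expected cost of $i$'s top lanes is at most their expected revenue plus this expected loss. Sum over $i$ and use $\sum_iL_i=L$. If $K=1$, an ISP that drops a lane has no other lane, and the loss is zero. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
It suffices to treat subsequences along which $B$ converges, say to $B_\infty$.

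{\em Step 1: CP fees alone cover the cost.} We show that
\begin{equation}\label{cover}
\liminf\, b\,\E T\ge kB_\infty .
\end{equation}
Assume $B_\infty>0$, and apply Lemma~\ref{lem:top} with $\delta=\eps^{\rho/2}$. Fix $0<\eta<1$, and let $G$ be the event that $Z\ge(1-\eta)B$ and $M\le(1+\eta)\E M$. Both $Z$ and $M$ are sums of independent variables in $[0,\eps]$. By (\ref{conc}), $G$ fails with probability at most $4e^{-\eta^2\delta/(3\eps)}$. Also $R'+bT'\le w(1)Z^\rho+\lambda\sqrt Z$ has a bounded second moment. By Cauchy--Schwarz, the complement of $G$ contributes $o(\delta)$ to (\ref{topineq}).

On $G$, Lemma~\ref{lem:sort}(c) and $w(0+)=0$ give, uniformly,
$$R'\le MZ^{\rho-1}w(M/Z)=o(\delta),\qquad T'\le\frac{1+\eta}{1-\eta}\cdot\frac{T\,\E M}{B}.$$
Finally $\eps^\rho=o(\delta)$. Dividing (\ref{topineq}) by $\E M$ yields $k\le\frac{1+\eta}{1-\eta}\,b\,\E T/B+o(1)$. Since $\eta$ is arbitrary, (\ref{cover}) follows. As $\E T\le\sqrt B$, we get $B_\infty\le Q^2$.

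{\em Step 2: entry.} Let the marginal ISP switch to a single free lane of bandwidth $\eps$. By Lemma~\ref{lem:sort}(a) and Jensen's inequality, its expected profit is at least $\eps(b/\sqrt{B+\eps}-k)$. This must be at most $o(\eps)$, so $B_\infty\ge Q^2$. Hence $B\to Q^2$. Then (\ref{cover}) and $\E T\le\sqrt B$ give $\E T\to Q$.

{\em Step 3: speeds and welfare.} Put $D=Z-2QT+Q^2$. Then $\E D\to0$, and
\begin{equation}\label{spread}
D=\sum_j\big(\sqrt{s_j}-Q\sqrt{X_j}\big)^2+Q^2\Big(1-\sum_jX_j\Big)=\int_0^1(Q(u)-Q)^2du .
\end{equation}
Since $w$ is bounded and $|Q(u)^\theta-Q^\theta|\le|Q(u)-Q|^\theta$, the consumers' expected gross value tends to $\mu Q^\theta$. This gives the limit of ${\cal S}$.

{\em Step 4: consumer payments.} If $b=0$, then $\E R\le w(1)B^\rho\to0$. Let $b>0$, fix $c>0$, and let $m(c)$ be the expected bandwidth at fees above $c$. By Lemma~\ref{lem:sort}(b), $\E R\le c+w(1)m(c)^\rho$. So it suffices to show that $m(c)\to0$.

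Suppose $m(c)\ge m>0$ along a subsequence. Pick $c'\in(c/2,c)$ that no ISP posts with positive probability. Let $M$ and $L$ now be the bandwidth and load of the lanes dearer than $c'$ that belong to rivals of the marginal ISP. By (\ref{conc}), $M\ge m/2$ with probability tending to one. By (\ref{spread}) and the triangle inequality, $|\sqrt M-Q\sqrt L|\le\sqrt D$. Hence $L/(M+\eps)\to Q^{-2}$ in probability.

Let the marginal ISP switch to one lane of bandwidth $\eps$ and fee $c'$. By Lemma~\ref{lem:displace}(b), with probability tending to one it gets load at least $(Q^{-2}-o(1))\eps$ and $\Omega(\eps)$ subscribers. Its expected CP revenue is then at least $(b/Q-o(1))\eps=(k-o(1))\eps$, and it earns $\Omega(\eps)$ from consumers. Its profit is $\Omega(\eps)$, a contradiction.

No step is affected if the unit cost is $k+o(1)$. \qed
\end{proof}

\subsection{The Rate of Collapse under Net Neutrality}
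For power laws, the exponent determines how fast the network disappears.

\begin{theorem}\label{thm:rate}
Let $a=b=0$, let types follow a power law, and put $\sigma=\kappa/(1+\kappa-\rho)$. With free entry and $K=1$, every equilibrium has $B=\Theta(\eps^\sigma)$ as $\eps\to0$. For any $K$, it has $B=\Omega(\eps^\sigma)$ and $B=O(\eps^{\rho\sigma})$. In all cases ${\cal S}=O(B^\rho)$.
\end{theorem}
\begin{proof}
Put $H=2B+\eps$. With probability at least $1/2$, the rivals of the marginal ISP build at most $2B$. By Lemma~\ref{lem:secure}, it can earn an expected profit of at least $\eps H^{\rho-1}w(\eps/H)/(2A)-k\eps$. So $\eps^\kappa H^{-(1+\kappa-\rho)}=O(1)$, that is, $H=\Omega(\eps^\sigma)$. As $\sigma<1$, we get $B=\Omega(\eps^\sigma)$.

For the upper bounds, let $\delta=\eps$ if $K=1$, and $\delta=\max(1,2dw(1)/k)\,\eps^\rho$ otherwise. We show that $B=O(\delta^\sigma)$, so we may assume $B\ge\delta^\sigma\ge\delta$. Lemma~\ref{lem:top} gives $k\delta/2\le\E R'$.

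Since $B/\eps\ge\eps^{\sigma-1}$, the event $Z<B/2$ has probability $o(\delta)$ by (\ref{conc}), and on it $R'=O(1)$. Off this event, Lemma~\ref{lem:sort}(c) gives $R'\le w(1)M^{1+\kappa}(2/B)^{1+\kappa-\rho}$. By (\ref{conc}), $\E M^{1+\kappa}=O(\delta^{1+\kappa})$. Therefore $B^{1+\kappa-\rho}=O(\delta^\kappa)$, as required.

Lastly, ${\cal S}\le w(1)B^\rho+\lambda\sqrt B=O(B^\rho)$. \qed
\end{proof}

For the values $\gamma=2.5$ and $\theta=1/2$ used in \cite{DFP}, we get $\sigma=4/7$.

The same rate appears if ISPs build before they price. Suppose $n$ neutral ISPs have each built one lane of bandwidth $\eps$. Multiplying all bandwidths by $n\eps$ multiplies fees and revenues by $(n\eps)^\rho$. So by Theorem~\ref{thm:price} the poorest ISP earns $\Theta((n\eps)^\rho n^{-1-\kappa})$. If $n$ entrants cover their cost $k\eps$ and one more would not profit, then $n\eps=\Theta(\eps^\sigma)$.

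\subsection{Costly Content and the Optimum CP Fee}\label{sec:fee}
Now let $a\ge0$. The CPs are infinitesimal, and they decide whether to produce at the same time as the ISPs move. Let $y\in[0,1]$ be the total size of those that produce.

The traffic equation of \cite{DFP} now gives lane $j$ the traffic $\sqrt{ys_jX_j}$, of which type $x$ receives $x\sqrt{ys_j/X_j}$. So for $y>0$ the ISPs play our investment game with bandwidths $ys_j$ and unit cost $k/y$. A CP that produces earns $(\lambda-b)\E T/y$ per unit of size. In equilibrium this is at least $a$ if $y>0$, with equality if $0<y<1$. Welfare is reduced by $ay$. There is always a trivial equilibrium with no content and no network.

Define
$$F(Q,y)=\mu Q^\theta+\lambda Q-kQ^2/y-ay,\qquad {\cal S}^*=\sup_{Q\ge0,\ 0<y\le1}F(Q,y).$$
Let $b^*$ be the unique positive solution of
$$2b=\lambda+\theta\mu\,(k/b)^{1-\theta}.$$
Note that $b^*>\lambda/2$.

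\begin{theorem}\label{thm:fee}
No choice of content, lanes and flat fees yields welfare above ${\cal S}^*$. If types are unbounded, entry is free and $\eps\to0$, the following hold.
\begin{itemize}
\item[(i)] If $b=0$ or $b(\lambda-b)<ak$, welfare tends to zero in every equilibrium.
\item[(ii)] If $b(\lambda-b)>ak$, then for small $\eps$ there are equilibria with $y=1$. In all of these, welfare tends to $F(b/k,1)>0$.
\item[(iii)] If $b^*(\lambda-b^*)>ak$, then for $b=b^*$ the limit in (ii) equals ${\cal S}^*$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix any outcome with $y>0$, and put $Q=\sqrt{yZ}$. By Lemma~\ref{lem:sort}(a), the quality $q(u)$ received at position $u$ is nonincreasing, while $w$ is nondecreasing. The inequalities of Chebyshev and H\"older give $\int qw\le\mu\int q\le\mu Q^\theta$. Also $T\le Q$. So welfare is at most $F(Q,y)$. If $y=0$, welfare is at most $0\le{\cal S}^*$.

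(i) Equilibrium welfare is nonnegative, since every party can opt out. Pass to a subsequence with $y\to y_\infty$. If $y_\infty=0$, welfare tends to zero because $\sup_QF(Q,y)$ does. If $y_\infty>0$, Theorem~\ref{thm:main} applies with unit cost tending to $k/y_\infty$. For $b=0$ it gives the claim. For $b>0$ it gives $\E T\to by_\infty/k$. CP income per unit of size then tends to $b(\lambda-b)/k<a$, which is impossible.

(ii) Take $y=1$ and any equilibrium of the investment game. By Theorem~\ref{thm:main}, CP income tends to $b(\lambda-b)/k>a$, so for small $\eps$ all CPs are willing to produce. The same theorem gives the limit of the welfare.

(iii) The function $F$ is concave. At $(b^*/k,1)$ its derivative in $Q$ vanishes. Its derivative in $y$ there is $(b^*)^2/k-a$, which is positive because $b^*>\lambda-b^*$. So this point is the maximum. \qed
\end{proof}

As $k\to0$ we have $b^*\to\lambda/2$. So for $\lambda>0$ the condition in (iii) holds whenever bandwidth is cheap enough.

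\subsection{Welfare Comparison}
For unbounded types and small flat-rate ISPs, we have found the following.
\begin{itemize}
\item Net neutrality loses all welfare in the limit, whatever the cost of content.
\item If $a>0$, so does the other extreme $b=\lambda$, which leaves CPs no income.
\item A fee with $b(\lambda-b)>ak$ supports equilibria in which consumers and CPs both keep a positive surplus. Both groups prefer these equilibria to neutrality.
\end{itemize}

Each ingredient of the collapse is needed. Take $a=b=0$. A monopolist can build bandwidth $s$, charge $v(1)s^\rho$ and serve everybody. Its profit $v(1)s^\rho-ks$ is positive for small $s$, so welfare under monopoly is positive.

Flat fees and the unbounded tail are also needed. Fix $\bar x>x_0$, and call a lane {\em capped} if it admits only types $x\le\bar x$. This models a data cap in proportion to the lane's speed. The following is proved in Appendix~\ref{app:cap}.

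\begin{theorem}\label{thm:cap}
Let $a=b=0$, let entry be free, and allow ISPs to cap any of their lanes. Then equilibria exist, and there is $\zeta>0$ such that for all small $\eps$ every equilibrium has expected consumer surplus at least $\zeta$.
\end{theorem}

If types are bounded by $\bar x$, a cap excludes nobody, and the theorem applies to the original game. So with costless content, and among distributions satisfying (\ref{reg}), {\em the neutral flat-rate market collapses if and only if types are unbounded}.

\section{Conclusion and Further Work}
We have added competition and investment to the power-law market of \cite{DFP}. With flat fees and small ISPs, the heaviest users determine what can be collected from consumers, and in the limit CP fees must pay for the whole network. Net neutrality can thus be optimal for a monopolist with fixed bandwidth and yet destroy a competitive market with the same demand. Several questions remain.
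\begin{enumerate}
\item With several lanes per ISP, the bounds of Theorem~\ref{thm:rate} do not match. Is $\eps^\sigma$ still the true order?
\item Our CPs cannot react to an individual ISP's fee before producing. What happens if ISPs commit to CP fees first, so that the free riding studied in \cite{MSW} comes into play?
\item Which other utility and speed functions lead to the collapse? Our proofs use that heavy users value speed more in total, but less per unit of load.
\item One data cap preserves a constant fraction of the welfare. How close to the optimum can a neutral market come with several caps?
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}
{\em Consumer equilibria.} Represent an unbuilt lane by $s_j=0$, so that the strategy sets are compact. An assignment is a list of measurable functions $z_j\ge0$ on $(0,1]$ with $\sum_jz_j\le1$, and its loads are $X_j=\int z_j$. Assignments form a convex set that is compact and metrizable in the weak-$*$ topology. With the convention $\infty\cdot0=0$, let
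$$\Phi(z)=\sum_j\Big(\frac{s_j^\rho X_j^{1-\rho}}{1-\rho}-c_j\int_0^1\frac{z_j(u)}{v(u)}\,du\Big).$$
This function is concave and upper semicontinuous. Its derivative with respect to $z_j(u)$ is $q_j-c_j/v(u)$, the consumer's utility divided by $v(u)$. So its maximizers are exactly the consumer equilibria, if we count the use of an unbuilt free lane as staying out. They form a nonempty compact convex set. By strict concavity in $X_j$, the load of each built lane is the same in all of them.

{\em Continuity.} Let a sequence of strategy profiles converge. The function $\Phi$ is jointly upper semicontinuous in the profile and $z$. Its values converge for each fixed $z$ that avoids the lanes whose limit fee is infinite. Hence every limit of maximizers is a maximizer, which gives the continuity of the loads.

Payoffs converge along with the maximizers. This is clear for the traffic $\sqrt{s_jX_j}$, and for the payments $c_j\int z_j/\xi$ when the limit fee is finite. If $c_j\to\infty$, then $X_j\to0$, and the payments are at most $w(1)s_j^\rho X_j^{1-\rho}\to0$.

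{\em Equilibria of the games.} Simon and Zame \cite{SZ} prove the following. Suppose finitely many players have compact metric strategy sets, and the payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Then some Borel selection from it has a mixed Nash equilibrium. Our payoffs are bounded by Lemma~\ref{lem:sort}(b), and we have just shown that the graph is closed. The values are convex because traffic is unique and payments are linear in $z$. So the theorem applies.

Everything so far also holds with caps, which only force $z_j=0$ on a fixed set of positions.

{\em No ties.} Fix an equilibrium of either game, without caps. Let ISP $i$ multiply all its fees by $1-\eta$, and fix a realization. For small $\eta$, each lane of $i$ with a positive finite fee now lies just below the rival lanes it was tied with, and the order of fees is otherwise unchanged. By continuity of the loads, as $\eta\to0$ the payoff of $i$ tends to a limit $\pi_i^+$. This is its payoff at the original fees when it receives the largest positions in each tie.

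Since $1/\xi$ is strictly increasing, $\pi_i^+$ is at least the realized payoff $\pi_i$. If two ISPs share a positive finite fee, they cannot both hold the largest positions, so the inequality is strict for one of them. Bounded convergence and the equilibrium condition give $\E\pi_i^+\le\E\pi_i$ for all $i$. So such ties have probability zero.

Finally, a lane with an infinite fee earns nothing and affects nobody. In the pricing game any finite positive fee does better. In the investment game it is better not to build the lane. \qed

\section{Proofs of Lemma~\ref{lem:secure} and Theorem~\ref{thm:price}}\label{app:price}
\begin{proof}[of Lemma~\ref{lem:secure}]
Dividing all bandwidths by $H$ and all fees by $H^\rho$ preserves consumer equilibria. So we may assume $H=1$.

Let $c_r=2^{-r}c_0$ for $r=0,1,\dots$, where $c_0\in[v(s),2v(s)]$ is chosen so that no rival posts any $c_r$ with positive probability. The ISP posts $c_r$ with probability $p_r=p_0\,2^{-r(1-\theta)/(1+\theta)}$, where $p_0$ makes these sum to $1$.

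Fix rival lanes that avoid all the $c_r$ and leave the total bandwidth at most $1$. When the ISP posts $c_r$, let $q_r$ be its quality and $u_r$ the largest position it serves. As in the proof of Lemma~\ref{lem:displace}(b), a load $X$ brings at least $2^{-d-1}X/\xi(u_r)$ subscribers. So
\begin{equation}\label{earn}
q_r\le2\quad\Longrightarrow\quad u_r\ge2^{-1/\rho}s\ \text{ and the revenue is }\ \Omega\big(sc_r/\xi(u_r)\big).
\end{equation}
If $q_0\le2$, the fee $c_0$ alone earns $\Omega(sv(s)/\xi(s))=\Omega(sw(s))$, and we are done. So assume $q_0>2$.

We claim that $q_{r-1}-q_r\le c_r/v(u_r)$ for $r\ge1$. Otherwise, when the fee rises from $c_r$ to $c_{r-1}=2c_r$, every former subscriber finds the lane strictly better than before. Let $J$ be the set of lanes whose quality rose; it includes this lane. All former subscribers of $J$ can do strictly better than before, and no option outside $J$ has improved. So they all remain in $J$. But every lane of $J$ has lost load, a contradiction.

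As $r\to\infty$, $q_r$ tends to the quality at fee zero, which is at most $1$ by Lemma~\ref{lem:sort}(a). Let $h$ be the largest index with $q_h>2$. The claim gives $\sum_{r>h}c_r/v(u_r)>1$. So some $r>h$ has $c_r/v(u_r)\ge p_r$, that is, $\xi(u_r)\le(c_r/p_r)^{1/\theta}$. By (\ref{earn}), this $r$ contributes to the expected revenue at least a constant times
$$s\,p_r^{(1+\theta)/\theta}c_r^{-(1-\theta)/\theta}=s\,p_0^{(1+\theta)/\theta}c_0^{-(1-\theta)/\theta}=\Omega(sw(s)).$$
This proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:price}]
Let $\pi_i$ be the expected payoff of ISP $i$. Lemma~\ref{lem:secure} with $H=1$ gives $\pi_i\ge s_iw(s_i)/A$, which proves (iii). Posting fee zero gives $\pi_i\ge bs_i$, by Lemma~\ref{lem:sort}(a). Hence
\begin{equation}\label{floor}
\pi_i\ge s_i\,(w(s_i)+b)/(2A).
\end{equation}

{\em The dearest ISP.} Let $\bar c\in[0,\infty]$ be the largest point in the supports of the fees. If $\bar c=0$, then (i) and (ii) are trivial. Otherwise there is an ISP $j$ with best responses at which it is strictly the dearest with probability arbitrarily close to one. Indeed, if some ISP has an atom at $\bar c$, no other ISP does (Lemma~\ref{lem:exist}), and we take that ISP and the fee $\bar c$. If there is no such atom, we take an ISP whose support reaches $\bar c$, and best responses tending to $\bar c$.

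Fix one of these best responses $c^*$, such that the event that $j$ is not strictly the dearest contributes at most $s_jw(s_j)/(4A)$ to its payoff. When $j$ posts $c^*$, let $\ell$ be its congestion if it is strictly the dearest, and let $\ell=0$ otherwise. This is a function of the rivals' fees. By Lemma~\ref{lem:sort}, $\ell\le1$ and every rival has congestion at least $\ell$. Lemma~\ref{lem:sort}(c) and $\ell^{1-\rho}\le\sqrt\ell$ give
\begin{equation}\label{ceiling}
\pi_j\le s_j\,(w(s_j)+b)\,\E\sqrt\ell+s_jw(s_j)/(4A).
\end{equation}
Comparing with (\ref{floor}), we get $\E\sqrt\ell\ge1/(4A)$. So with $\tau=1/(8A)$ we have $\Pr[\sqrt\ell\ge\tau]\ge\tau$.

{\em Part (i).} Let $16s/\tau\le u\le1$, and suppose the expected bandwidth at fees above $c>0$ is at least $u$. We must show that $c=O(\xi(u)(w(s)+bs/u))$. After lowering $c$ by less than half, we may assume that no ISP has an atom at $c$.

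Let $M$ be the bandwidth of $j$'s rivals at fees above $c$. Then $\E M\ge u-s\ge u/2$. Chebyshev's inequality and (\ref{conc}) give
$$\Pr[M<u/4]\le\frac{8s}u\le\frac\tau2,\qquad\text{and so}\qquad \E\frac{s}{M+s}\le\frac{12s}u .$$
Let $j$ move from $c^*$ to $c$. The lanes counted in $M$ had load at least $\ell M$. By Lemma~\ref{lem:displace}(b), $j$ now gets load $X\ge s_j\ell M/(M+s)$. Its expected CP revenue is therefore
$$b\,\E\sqrt{s_jX}\ \ge\ bs_j\,\E\Big[\sqrt\ell-\frac s{M+s}\Big]\ \ge\ bs_j\big(\E\sqrt\ell-12s/u\big).$$
With probability at least $\tau/2$ we have both $\ell\ge\tau^2$ and $M\ge u/4\ge s$. In that case Lemma~\ref{lem:displace}(b) and (\ref{reg}) give $j$ at least $\Omega(s_j/\xi(u))$ subscribers. The move is not profitable, so (\ref{ceiling}) gives
$$\Omega\big(cs_j/\xi(u)\big)+bs_j\big(\E\sqrt\ell-12s/u\big)\ \le\ 2s_jw(s)+bs_j\,\E\sqrt\ell .$$
The terms in $\E\sqrt\ell$ cancel, and (i) follows for a large enough $C$.

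{\em Part (ii).} If $Cs>1$, then $R\le w(1)=O(w(s))$. Otherwise let $u_r=2^{-r}$ for $r=0,\dots,h$, where $Cs\le u_h<2Cs$. Put $f_r=C\xi(u_r)(w(s)+bs/u_r)$, which increases with $r$. Let $M_r$ be the bandwidth at fees above $f_r$. By (i), $\E M_r<u_r$.

Consumers who pay at most $f_0$ contribute $O(w(s)+bs)$ to $R$. By Lemma~\ref{lem:sort}, those who pay more than $f_r$ have positions at most $M_r$, so there are at most $M_r/\xi(M_r)$ of them. By (\ref{reg}) and (\ref{conc}), this has expectation $O(u_r/\xi(u_r))$. Hence fees in $(f_r,f_{r+1}]$ contribute $O(u_rw(s)+bs)$ to $\E R$. Finally, by Lemma~\ref{lem:sort}(c), fees above $f_h$ contribute at most $\E[M_hw(M_h)]=O(sw(s))$. Summing over the $O(\log(2/s))$ values of $r$ proves (ii). \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Existence was shown in Appendix~\ref{app:exist}. The proofs of Lemma~\ref{lem:sort}(b) and Lemma~\ref{lem:displace}(a) hold with caps. So we still have $B\le B_{\max}$ and a marginal ISP.

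Let $P>0$ be the measure of the positions with $\xi(u)\le\bar x$, and call these positions {\em light}. Put $v_0=v(1)$. Since $\rho<1$, we can choose $\eta>0$ so small that
$$\eta v_0\,(3\eta)^{-1/\rho}/\bar x\ \ge\ 4k .$$
Let $\zeta=P\eta v_0/(8\bar x)$, and suppose the expected consumer surplus is below $\zeta$. By Markov's inequality, with probability at least $1/2$ the surplus is at most $4\zeta$ and $Z\le4B_{\max}$. Fix such a realization. The light positions with utility above $\eta v_0$ have measure at most $4\zeta\bar x/(\eta v_0)=P/2$. So the set $I$ of light positions with utility at most $\eta v_0$ has measure at least $P/2$.

Let the marginal ISP switch to one capped lane with bandwidth $\eps$ and fee $\eta v_0$, and let $X$ be its load. We claim that $X\ge\eps(3\eta)^{-1/\rho}$ if $\eps$ is small.

If not, the lane has quality above $3\eta$. Then every $u\in I$ has gained more than $\eta v(u)$ in utility. So she uses either the new lane or a rival lane whose quality rose by more than $\eta$. Put $\bar q=(16B_{\max}/P)^\rho$. Rival lanes whose new quality exceeds $\bar q$ carry load at most $4B_{\max}\bar q^{-1/\rho}=P/4$. So a load of at least $P/4-X$ is on rival lanes whose quality rose by more than $\eta$ and is now at most $\bar q$.

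For each such lane, with old quality $q$ and new quality $q'$, the ratio of old load to new load is $(q'/q)^{1/\rho}\ge1+\eta/\bar q$. Lemma~\ref{lem:displace}(a) then gives
$$X\ \ge\ \frac\eta{\bar q}\Big(\frac P4-X\Big).$$
For small $\eps$ this contradicts $X<\eps(3\eta)^{-1/\rho}$, which proves the claim.

The new lane has at least $X/\bar x$ subscribers, so it earns at least $4k\eps$. This happens with probability at least $1/2$. The switch therefore yields an expected profit of at least $k\eps$, whereas the marginal ISP earns $o(\eps)$ in equilibrium. This contradiction proves the theorem. \qed

\end{document}
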